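\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb R}
\newcommand{\Il}{{\bf 1}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Op}{\operatorname{Op}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\let\epsilon=\varepsilon
\let\hat=\widehat
\let\tilde=\widetilde

\title{Admissibility and Recurrence\\ for Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown's equivalence between admissibility and recurrence is studied for a
location vector observed with iid infinitely divisible errors, under quadratic
loss. For a self-decomposable law with full support, finite moments of all
orders and a $C^1$ L\'evy density, the equivalence holds for all priors of
moderate variation if and only if the error density is $C^\infty$. It is thus
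true for the logistic law and false for the Laplace law. Without
self-decomposability, smoothness is not enough. For some smooth infinitely
divisible laws, arbitrarily close to the normal one in total variation, a
proper Bayes estimator commutes with a lattice of translations and is
admissible in every dimension.
\end{abstract}

\noindent{\small {\it AMS classification:} Primary 62C15; Secondary 60E07,
62C10, 60J25.\\
{\it Keywords:} Admissibility, Recurrence, Self-decomposability, Stein effect.}

\bigskip

We first recall what is known for the normal law. Let $Y=\theta+X$, where
$\theta\in\IR^d$ and $X$ has iid $N(0,1)$ coordinates, and let
$R(\theta,\delta)=E|\delta(Y)-\theta|^2$. Stein's identity (\cite{S}) reduces
a comparison of risks to a differential inequality. A prior, possibly of
infinite mass, with marginal density $m$, gives the generalized Bayes estimator
$y+\nabla\log m(y)$. Brown (\cite{B1}) proved that every admissible estimator
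has this form. He also proved that such an estimator, if its risk is bounded,
is admissible exactly when the diffusion generated by
\[
\Delta+\nabla\log m\cdot\nabla
\]
is recurrent. In particular, Stein's paradox corresponds to the transience of
Brownian motion for $d\ge3$.

Averkamp and Houdr\'e (\cite{AH}) extended Stein's identity to infinitely
divisible laws. We ask whether Brown's theorem extends with it. For
self-decomposable laws with full support, all moments and a $C^1$ L\'evy
density, and for the moderate priors defined below, it does if and only if the
error density is $C^\infty$ (Theorem~\ref{main}). For the logistic and
hyperbolic secant laws, this leads to a description of all the admissible
estimators with bounded risk (Theorem~\ref{complete}). We then construct smooth
infinitely divisible laws for which a single admissible estimator is
generalized Bayes for priors of every polynomial order of growth
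(Theorem~\ref{periodic}). Earlier work is discussed in Remark~\ref{history}.

From now on $X_1,\ldots,X_d$ are iid and centered, with finite variance and an
infinitely divisible density $f$, so that
\[
\hat f(t)=\exp\Big(-\frac{\sigma^2t^2}{2}
+\int_\IR(e^{itx}-1-itx)\,\nu(dx)\Big).
\]
The density of the vector $X$ is also denoted by $f$. By \cite[Theorem~2 and
Remark~3]{AH}, if $g:\IR\to\IR$ is Lipschitz, then
\begin{equation}\label{K}
EX_1g(X_1)=EKg(X_1),\qquad
Kg(y)=\sigma^2g'(y)+\int_\IR\big(g(y+x)-g(y)\big)\,x\,\nu(dx).
\end{equation}
For a prior $\Pi$ on $\IR^d$, let $m=f*\Pi$. Let $E_y$ be the expectation under
the posterior $f(y-\theta)\Pi(d\theta)/m(y)$, with $X$ standing for $y-\theta$.
The generalized Bayes estimator is
\[
\delta_\Pi(y)=E_y\theta=y+b(y),\qquad b(y)=-E_yX.
\]
Below, $c$ and $C$ are positive constants which may change from line to line,
and $u\asymp v$ means $cv\le u\le Cv$.

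Call $\Pi$ {\it moderate} if $0<m<\infty$ and if there is a continuous $w\ge1$,
with $w(x+x')\le w(x)w(x')$, such that
\begin{equation}\label{moderate}
m(y-tx)\le w(x)\,m(y)\quad(x,y\in\IR^d,\ 0\le t\le1),
\qquad E|X|^4w(X)<\infty .
\end{equation}
For normal errors this amounts to the boundedness of $\nabla\log m$. If $X$ has
all moments, it holds for every prior density $s>0$ with
\begin{equation}\label{poly}
s(y-x)\le C(1+|x|)^r s(y)\qquad\text{for some }r\ge0 .
\end{equation}
Under (\ref{moderate}), $w(x)\le Ce^{C|x|}$, and $m$ and $1/m$ are locally
bounded. Integrating $m$ over a large ball centered at $z$ gives
\begin{equation}\label{ball}
\Pi(\{\theta:|\theta-z|\le1\})\le C\,m(z).
\end{equation}

Call $\Pi$ {\it recurrent} if there are $u_n\in C_c^\infty$ with $u_n\to1$ in
$L^2_{\rm loc}$ and $\int|\nabla u_n|^2m\to0$, and {\it transient} otherwise.
This is the usual energy criterion for Brown's diffusion. By Poincar\'e's
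inequality, $\Pi$ is transient if and only if, for every ball $D$,
\begin{equation}\label{hardy}
\int_D u^2\le C_D\int|\nabla u|^2\,m,\qquad u\in C_c^\infty .
\end{equation}

Admissibility will be proved by Blyth's method (\cite{Bl}). Let
$\delta=\delta_\Pi$ have bounded risk, and let $m>0$. Under a finite measure
$\Pi'$, the integrated risk of $\delta$ exceeds the Bayes risk by
\[
\cR(\Pi')=\int_{\IR^d}
\frac{\big|\int(\delta(y)-\theta)f(y-\theta)\,\Pi'(d\theta)\big|^2}
{\int f(y-\theta)\,\Pi'(d\theta)}\,dy .
\]
Then $\delta$ is admissible whenever there are finite measures $\Pi_n\ll\Pi$
with
\begin{equation}\label{blyth}
d\Pi_n/d\Pi\to1\ \text{ pointwise},\qquad \cR(\Pi_n)\to0 .
\end{equation}
Indeed, if $\delta'$ is at least as good as $\delta$, comparing $\delta$ with
$(\delta+\delta')/2$ gives $\int|\delta-\delta'|^2(f*\Pi_n)\le4\cR(\Pi_n)$, and
Fatou's lemma yields $\delta'=\delta$ a.e.

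Recall that $f$ is {\it self-decomposable} if $\nu(dx)=k(x)dx/|x|$, with $k$
nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. When $k$ is
$C^1$ on $\IR\setminus\{0\}$, put
\[
\mu(dx)=|k'(x)|\,dx,\qquad N=\mu(\IR)=k(0+)+k(0-).
\]
A self-decomposable density is $C^\infty$ if and only if $\sigma>0$ or
$k(0+)+k(0-)=\infty$ (\cite{SY}). Let $K_i$ be $K$ acting on the $i$th
coordinate, and let $Lh=\sum_iK_i\partial_ih+b\cdot\nabla h$. Since $k$ is the
tail function of $\mu$, Fubini's theorem gives
\[
Lh(y)=\sigma^2\Delta h(y)
+\sum_{i=1}^d\int\big(h(y+xe_i)-h(y)-x\,\partial_ih(y)\big)\mu(dx)
+b(y)\cdot\nabla h(y).
\]
So $L$ is a Markov generator, and
\[
\Gamma(h):=L(h^2)-2hLh=2\sigma^2|\nabla h|^2
+\sum_{i=1}^d\int\big(h(\cdot+xe_i)-h\big)^2\mu(dx).
\]
For vectors and tensors, $\Gamma$ is summed over the components.

Let $C_b^\infty$ consist of the smooth functions which are bounded together
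with each derivative. If $b\in C_b^\infty$, then $L$ generates the process
\begin{equation}\label{Z}
Z_t^y=y+\int_0^tb(Z_s^y)\,ds+B_t,
\end{equation}
where $B$ is the L\'evy process with generator $L-b\cdot\nabla$. Equation
(\ref{Z}) is solved path by path. The map $y\mapsto Z^y_t$ is a diffeomorphism,
and its derivatives and inverse Jacobian have nonrandom bounds on bounded time
intervals. Hence $P_th(y)=Eh(Z_t^y)$ preserves $C_b^\infty$, and on this space
$\partial_tP_th=P_tLh=LP_th$. Finally, let $\cD$ be the algebra of those
$h\in C_b^\infty$ which belong to $L^1(m\,dy)$ together with each derivative.

The following facts about $L$ will be needed.

\begin{theorem}\label{properties}
Let $f$ be self-decomposable with $k\in C^1(\IR\setminus\{0\})$, let $\sigma>0$
or $N=\infty$, and let $\Pi$ be moderate. Then:
\begin{enumerate}
\item $E_y|X|^2$ is bounded, and $b\in C_b^\infty$.
\item For $h\in C_b^\infty$,
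$\ R(\theta,\delta_\Pi+\nabla h)-R(\theta,\delta_\Pi)
=E\big(|\nabla h|^2+2Lh\big)(\theta+X)$.
\item $P_t$ preserves $\cD$, with bounds locally uniform in $t$, and
$\int (Lh)\,m=0$ for $h\in\cD$.
\item For each $\epsilon>0$ there is $C_\epsilon$ such that
$|\nabla h|^2\le\epsilon\,\Gamma(\nabla h)+C_\epsilon\Gamma(h)$ pointwise, for
all $h\in C_b^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Write $X=X'+X''$ with independent terms, where $X''$ is compound Poisson and
carries the jumps of size larger than $1$. For real $a$,
\[
|Ee^{(a+it)X_1'}|\le C_a\exp\Big(-\frac{\sigma^2t^2}2
-e^{-|a|}\int_{-1}^1(1-\cos tx)\frac{k(x)}{|x|}\,dx\Big).
\]
For each $r\in(0,1)$, the integral is at least $(k(r)+k(-r))\log|t|-C_r$. The
right-hand side therefore decays faster than any power of $t$. By Fourier
inversion, $X'$ has a smooth density $f_0$ which decays, with each derivative,
faster than any exponential. By (\ref{moderate}) and (\ref{ball}),
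$\int e^{-A|z-\theta|}\Pi(d\theta)\le Cm(z)$ for large $A$. Since
$f(x)=Ef_0(x-X'')$, we get, with $\tilde w(x)=(1+|x|)^2w(x)$,
\[
\int(1+|y-\theta|)^2\sup_{|x|\le1}|\partial^\alpha f(y+x-\theta)|\,\Pi(d\theta)
\le C_\alpha\,m(y)\,E\tilde w(X'').
\]
The last expectation is finite, as one sees by integrating
$\tilde w(X'')\le\tilde w(X)\tilde w(-X')$ over $\{|X'|\le A\}$. Thus
$E_y|X|^2$ is bounded, and $m$ and $bm=-(xf)*\Pi$ are smooth, with every
derivative $O(m)$.

2. Expand the square, and apply (\ref{K}) in each coordinate to get
\begin{equation}\label{cross}
E\big[(\delta_\Pi(Y)-\theta)\cdot\nabla h(Y)\big]=E\,Lh(Y).
\end{equation}

3. Restricting $E\tilde w(X'')$ to the event of a single jump shows that
$\int_{|x|>1}w(xe_i)k(x)dx<\infty$. For $j\ge1$ we have
$\mu([j+1,j+2])\le\int_j^{j+1}k$, and similarly on the negative axis. Hence
\begin{equation}\label{wmu}
\int_{|x|>1}w(xe_i)\,\mu(dx)<\infty .
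\end{equation}
It follows that $Ew(B_t)$ is locally bounded in $t$: use (\ref{wmu}) and
submultiplicativity for the large jumps, and exponential moments for the rest
of $B$. By (\ref{Z}), $m(y)\le C_t\,w(B_t)\,m(Z_t^y)$, so a change of variables
gives $\int (P_t|h|)\,m\le C_t\int|h|\,m$. The chain rule then takes care of
the derivatives of $P_th$. Next, if $h\in\cD$, then $Lh\in L^1(m\,dy)$ by
Taylor's formula and (\ref{wmu}). Integrate (\ref{cross}) against $\Pi$.
Fubini's theorem applies by 1, and the left-hand side vanishes since
$\delta_\Pi$ is the posterior mean.

4. This is clear if $\sigma>0$, so let $N=\infty$. Take a smooth $\eta_0$,
compactly supported in $\{x\ne0:k'(x)\ne0\}$, with $0\le\eta_0\le|k'|$ and
$\int\eta_0\ge2/\epsilon$. Then $\eta=\eta_0/\int\eta_0$ satisfies
$\int\eta^2/|k'|\le\epsilon/2$. By the Cauchy--Schwarz inequality,
\[
\Big|\partial_ih(y)-\int\partial_ih(y+xe_i)\eta(x)dx\Big|^2
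\le\frac\epsilon2\,\Gamma(\partial_ih)(y),
\]
while an integration by parts gives
\begin{equation}\label{eta}
\Big|\int\partial_ih(y+xe_i)\eta(x)dx\Big|^2
=\Big|\int\big(h(y+xe_i)-h(y)\big)\eta'(x)dx\Big|^2\le C\,\Gamma(h)(y).
\end{equation}
Combine the two estimates and sum over $i$.
\end{proof}

We can now state the dichotomy.

\begin{theorem}\label{main}
Let $f$ be self-decomposable with $k\in C^1(\IR\setminus\{0\})$, and let
$d\ge1$.
\begin{enumerate}
\item[(i)] If $\sigma>0$ or $N=\infty$, then for every moderate prior $\Pi$,
the estimator $\delta_\Pi$ is admissible if and only if $\Pi$ is recurrent.
\item[(ii)] If $\sigma=0$, $0<k(0\pm)<\infty$, and $f$ has finite moments of
all orders, then there is a moderate transient prior, with a smooth positive
density, whose generalized Bayes estimator has bounded risk and is admissible.
\end{enumerate}
Hence, if $f$ has full support and all moments, admissibility and recurrence
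are equivalent for all moderate priors if and only if $f$ is $C^\infty$.
\end{theorem}

\begin{proof}
Steps 1 to 4 prove (i), and Steps 5 to 7 prove (ii). The last assertion
follows, because a law with $\sigma=0$, $N<\infty$ and jumps of only one sign
is carried by a half-line.

\medskip\noindent
1. {\it Recurrence implies admissibility.} Let $u_n$ be as in the definition of
recurrence. Let $u$ be the convolution of $u_n$ with a fixed smooth probability
density carried by the unit ball, and let $\Pi_n=u^2\Pi$. Then $u\to1$
pointwise as $n\to\infty$. If $\theta,\theta'$ are independent draws from the
posterior, then
\begin{align*}
|{\rm Cov}_y(\theta,u^2(\theta))|^2
&=\tfrac14\big|E_y(\theta-\theta')(u(\theta)-u(\theta'))
(u(\theta)+u(\theta'))\big|^2\\
&\le E_yu^2(\theta)\;E_y\big[|\theta-\theta'|^2(u(\theta)-u(\theta'))^2\big]\\
&\le C\,E_yu^2(\theta)\;E_y\big[(1+|X|^2)(u(y)-u(\theta))^2\big],
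\end{align*}
since $E_y|X|^2$ is bounded. Therefore
\[
\cR(\Pi_n)\le C\,E\Big[(1+|X|^2)|X|^2\int_0^1\!\!\int
|\nabla u(\theta+tX)|^2\,\Pi(d\theta)\,dt\Big].
\]
By Jensen's inequality and (\ref{ball}), the inner integral is at most
$C\int|\nabla u_n(z)|^2m(z-tX)dz$. So (\ref{moderate}) gives
$\cR(\Pi_n)\le C\int|\nabla u_n|^2m\to0$, and (\ref{blyth}) holds.

\medskip\noindent
2. {\it Derivatives of potentials.} Let $V$ be the square of a nonzero function
in $C_c^\infty$. Put $v_t=\int_0^tP_sV\,ds$ and $M_T=\sup_yv_T(y)$. We claim
that
\begin{equation}\label{bernstein}
\sup_{t\le T}\|\nabla^jv_t\|_\infty\le C_j(1+M_T),\qquad j\ge0,
\end{equation}
with $C_j$ independent of $T$. This is clear for $j=0$; assume it for the
orders below $j$. With $H=L-\partial_t$ we have $Hv=-V$. Only the drift fails
to commute with derivatives, so
$|H\nabla^iv|\le C(1+|\nabla v|+\cdots+|\nabla^iv|)$. As
$H(\phi^2)=\Gamma(\phi)+2\phi H\phi$, it follows that, for $t\le T$,
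\begin{align*}
H|\nabla^jv|^2&\ge\Gamma(\nabla^jv)-C|\nabla^jv|^2-C(1+M_T)^2,\\
H|\nabla^{j-1}v|^2&\ge\Gamma(\nabla^{j-1}v)-C(1+M_T)^2 .
\end{align*}
By Theorem~\ref{properties}.4, there is a constant $A$ with
$(C+1)|\nabla^jv|^2\le\Gamma(\nabla^jv)+A\,\Gamma(\nabla^{j-1}v)$. Hence
$Q=|\nabla^jv|^2+A|\nabla^{j-1}v|^2$ satisfies $HQ\ge Q-C'(1+M_T)^2$, and so
\[
\frac{d}{ds}\big(e^{-s}P_sQ_{t-s}\big)\ge-C'(1+M_T)^2e^{-s}.
\]
Since $Q_0=0$, integration over $[0,t]$ proves (\ref{bernstein}).

\medskip\noindent
3. {\it If $\Pi$ is transient, then $M_T$ is bounded.} Write $v=v_T$. Then
$v\in\cD$, $v\ge0$ and $Lv=P_TV-V\ge-V$. Theorem~\ref{properties}.3, applied to
$v^2$, gives
\[
\int\Gamma(v)\,m\le2\int vV\,m .
\]
If $\sigma>0$ let $\bar v=v$. Otherwise let
$\bar v(y)=\int v(y+x)\prod_i\eta(x_i)\,dx$, with a fixed $\eta$ as in
(\ref{eta}). In both cases $\bar v\in\cD$ and
$\int|\nabla\bar v|^2m\le C\int\Gamma(v)m$; in the second case this follows
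from (\ref{eta}), Jensen's inequality and (\ref{moderate}). Let $D$ be a ball
containing the unit neighborhood of the support of $V$, and let $D'$ be a ball
so large that $\int_Dv\le\int_{D'}\bar v$. Inequality (\ref{hardy}) extends to
$\cD$ by truncation, whence
\[
\Big(\int_Dv\Big)^2\le C\int_{D'}\bar v^2\le C\int\Gamma(v)\,m\le C\int_Dv .
\]
So $\int_Dv_T$ is bounded in $T$. By the strong Markov property, $v_T$ attains
its supremum on the support of $V$. If $M_T\ge1$, then (\ref{bernstein}) shows
that $v_T\ge M_T/2$ on a ball of fixed radius inside $D$. Thus $M_T$ is
bounded.

\medskip\noindent
4. {\it If $M_T$ is bounded, then $\delta_\Pi$ is inadmissible.} By
(\ref{bernstein}), $v_T$ increases to some $v\in C_b^\infty$, and its
derivatives converge boundedly and locally uniformly. Hence $P_TV=Lv_T+V$
converges to $Lv+V$. Since $P_TV$ is integrable in $T$, we get $Lv=-V$. Then
\[
L|\nabla v|^2\ge\Gamma(\nabla v)-C|\nabla v|^2-|\nabla V|^2,\qquad
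L(v^2)=\Gamma(v)-2vV,
\]
and $|\nabla V|^2\le CV$. By Theorem~\ref{properties}.4, there are $A,A'$ such
that $L(|\nabla v|^2+Av^2)\ge|\nabla v|^2-A'V$. Put
\[
h=\epsilon\big((A'+1)v-Av^2-|\nabla v|^2\big).
\]
Then $Lh\le-\epsilon(|\nabla v|^2+V)$. Also $|\nabla h|\le C\epsilon|\nabla v|$,
because $v$ and $\nabla^2v$ are bounded. For small $\epsilon$ we obtain
$|\nabla h|^2+2Lh\le-\epsilon V$. By Theorem~\ref{properties}.2,
$\delta_\Pi+\nabla h$ dominates $\delta_\Pi$. This proves (i).

\medskip\noindent
5. {\it A periodic prior with a steep estimator.} We turn to (ii), first with
$d=1$. Let $\kappa(x)=\sgn(x)k(x)$, which is integrable, let
$\lambda=\int\kappa$, and let $\xi=X+\lambda$. Since $\nu$ charges both
half-lines, $\xi$ takes both signs. Fix an integer $q>\max(2N,1)$. The
functions $\phi_\pm(x)=\max(\pm x,0)^q$ satisfy
\[
\pm E\,\xi\phi_\pm(\xi)>0,\qquad E\,\xi\phi_\pm'(\xi)>2N\,E\phi_\pm(\xi).
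\]
By dominated convergence, these strict inequalities survive if we successively
cut off $\phi_\pm$ far out, mollify them, periodize them with a common large
period $\ell$, and add a small positive constant. A positive combination of the
two resulting functions gives a smooth $\ell$-periodic $\phi>0$ with
\[
E\,\xi\phi(\xi)=0,\qquad E\,\xi\phi'(\xi)>2N\,E\phi(\xi).
\]
Let $p(\theta)=\phi(\lambda-\theta)$, and let $y+b_0(y)$ be the generalized
Bayes estimator for the prior density $p$. The function
\[
a(y):=b_0(y)-\lambda=-\frac{E\,\xi\phi(\xi-y)}{E\phi(\xi-y)}
\]
is smooth and periodic, with $a(0)=0$ and $a'(0)>2N$.

\medskip\noindent
6. {\it A density property.} For smooth $\ell$-periodic $\rho$, let
\[
S\rho(y)=E\big[(X+b_0(y))\,\rho(y-X)\big],
\]
so that $Sp=0$. We claim that the range of $S$ is dense in
$L^2(\IR/\ell\mathbb Z)$. By (\ref{K}),
\[
S\rho=\kappa*(f*\rho)+a\,(f*\rho).
\]
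As $\hat f$ has no zeros, $f*\rho$ can be any trigonometric polynomial. So if
$\gamma\in L^2$ is orthogonal to the range, then, almost everywhere,
\[
a(y)\gamma(y)=z(y):=-\int\gamma(y+x)\kappa(x)\,dx .
\]
Write $\mu\gamma(y)=\int\gamma(y+x)\mu(dx)$. The distributional derivative of
$\kappa$ consists of an atom of mass $N$ at $0$ and of $-\mu$. Hence $z$ is
absolutely continuous and $z'=N\gamma-\mu\gamma$.

If $a(y_0)=0$ then $z(y_0)=0$, for otherwise $|\gamma(y)|\ge c/|y-y_0|$ near
$y_0$. It follows that $\zeta=\sgn(a)|z|$, which equals $a|\gamma|$ a.e., is
absolutely continuous. On $\{z\ne0\}$ we have $\zeta'=\sgn(\gamma)z'$ a.e., and
on $\{z=0\}$ both derivatives vanish a.e. Therefore
$\zeta'\ge N|\gamma|-\mu|\gamma|$. Both sides have integral zero over a period,
so in fact
\begin{equation}\label{kato}
\zeta'=N|\gamma|-\mu|\gamma|\quad\text{a.e.}
\end{equation}
On some interval $(0,y_1)$ we have $2Ny\le a(y)\le Cy$. There $\zeta\ge0$ and
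$\zeta'\le N\zeta/a\le\zeta/(2y)$, so $\zeta(y)/\sqrt y$ is nonincreasing. If
$\zeta$ were positive at some point of $(0,y_1)$, we would have
$|\gamma(y)|\ge c/\sqrt y$ for small $y>0$, contrary to $\gamma\in L^2$. Thus
$\gamma=0$ a.e. on $(0,y_1)$.

Let $I_0$ be an open interval on which $k'\ne0$. If $\gamma$ vanishes a.e. on
an open interval $I$, then so does $\mu|\gamma|$, by (\ref{kato}). Hence
$\gamma$ vanishes a.e. on $I+I_0$. After finitely many such steps a whole
period is covered, and the claim is proved.

We may therefore choose smooth periodic $\rho_j$, $j\ge1$, such that
\[
r_j(y):=E\big[(X+b_0(y))\big(\rho_j(y-X)-X\,p(y-X)\big)\big]
\]
satisfies $\int_0^\ell r_j^2\le4^{-j}$.

\medskip\noindent
7. {\it The transient prior.} For numbers $n_j\ge j$ to be chosen, let
\[
\frac1{s(y)}=\sum_{j\ge1}2^{-j}\frac{n_j}{n_j^2+y^2},\qquad
\Pi(d\theta)=s(\theta)p(\theta)\,d\theta .
\]
No constant below depends on the sequence $(n_j)$. Term by term, we see that
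\[
s(y-x)\le(1+|x|)^2s(y),\qquad |s'(y)|\le \frac{C\,s(y)}{1+|y|}.
\]
Hence $m\asymp s$, and $\Pi$ is moderate. It is transient because
$\int1/m<\infty$. Using $Sp=0$ for the second inequality, we also get
\begin{equation}\label{slow}
|s(y-x)-s(y)|\le\frac{C(1+|x|)^4s(y)}{1+|y|},\qquad
|b(y)-b_0(y)|\le\frac{C}{1+|y|}.
\end{equation}
In particular, $\delta_\Pi$ has bounded risk.

Let $U_j(y)=(1+y^2/n_j^2)^{-2}$. Then $U_j(y-x)\le(1+|x|)^4U_j(y)$, and
\begin{equation}\label{U}
|U_j'|\le C\min\Big(\frac1{n_j},\frac{|y|}{n_j^2}\Big)U_j,\qquad
|U_j''|\le\frac{CU_j}{n_j^2},\qquad \int sU_j\le\pi2^jn_j^2 .
\end{equation}
The last bound comes from $s(y)\le2^j(n_j^2+y^2)/n_j$. Let $\Pi_j$ have the
density $s(U_jp+U_j'\rho_j)$. If $n_j$ is large enough, then
$|U_j'\rho_j|\le2^{-j}U_jp$. In that case $\Pi_j$ is a finite positive measure,
its marginal is at least $c\,sU_j$, and $d\Pi_j/d\Pi\to1$ pointwise.

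Since $E[(X+b(y))(sp)(y-X)]=0$, the integral in the numerator of $\cR(\Pi_j)$
equals
\[
E\Big[(X+b(y))\,s(y-X)\Big(\big(U_j(y-X)-U_j(y)\big)p(y-X)
+(U_j'\rho_j)(y-X)\Big)\Big].
\]
Replace $U_j(y-X)-U_j(y)$ by $-XU_j'(y)$, and $U_j'(y-X)$ by $U_j'(y)$. Then
replace $s(y-X)$ by $s(y)$, and $b$ by $b_0$. The result is $sU_j'r_j$. By
(\ref{slow}), (\ref{U}) and the moment assumption, the total error is at most
$C_j\,sU_j/n_j^2$, where $C_j$ depends on $\rho_j$ but not on the $n_i$. As
$sU_j$ varies by a bounded factor over a period,
\[
\cR(\Pi_j)\le\frac{C}{n_j^2}\int sU_j\Big(r_j^2+\frac{C_j^2}{n_j^2}\Big)
\le C\,2^j\Big(4^{-j}+\frac{C_j^2}{n_j^2}\Big).
\]
If also $n_j\ge2^jC_j$, then (\ref{blyth}) holds and $\delta_\Pi$ is
admissible.

For $d>1$, take the product of $\Pi$, and of each $\Pi_j$, with $d-1$ Cauchy
distributions. The prior satisfies (\ref{poly}), the risk remains bounded, and
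$\cR(\Pi_j)$ is unchanged. Inequality (\ref{hardy}) follows by integrating its
one-dimensional version over the other coordinates.
\end{proof}

\begin{remark}
Under the assumptions of (i), Steps 1 to 4 also show that $\delta_\Pi$ is
inadmissible if and only if the expected time spent by $Z$ in a ball is bounded
uniformly in the starting point. So the counterpart of Brown's diffusion is
\[
dZ_t=(\delta_\Pi(Z_t)-Z_t)\,dt+dB_t .
\]
This process also gives a meaning to the condition $a'(0)>2N$ of Step 5.
Between its jumps, which arrive at rate $N$, the process follows the flow of
$a$, and near $0$ this flow separates points at rate $a'(0)$.
\end{remark}

Brown's theorem concerns all estimators with bounded risk. For log-concave
densities with exponential tails, the moderate priors account for all the
admissible ones.

\begin{theorem}\label{complete}
Let $\log f$ be concave and Lipschitz on $\IR$. Then every prior whose
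generalized Bayes estimator has bounded risk is moderate, and every admissible
estimator with bounded risk is a.e. equal to a generalized Bayes estimator. If
$f$ also satisfies the assumptions of Theorem~\ref{main}(i), an estimator with
bounded risk is admissible if and only if it equals $\delta_\Pi$ a.e. for some
recurrent $\Pi$.
\end{theorem}

\begin{proof}
Let $a_\pm=-\lim_{x\to\pm\infty}|x|^{-1}\log f(x)\in(0,\infty)$. For $t>0$, the
ratio $r_t(x)=f(x-t)/f(x)$ is nondecreasing in $x$, with limits $e^{-a_-t}$ and
$e^{a_+t}$. For any prior,
\[
E_yr_t(X_i)=\frac{m(y-te_i)}{m(y)},\qquad
E_y\big[(X_i-1)r_1(X_i)\big]=-b_i(y-e_i)\,E_yr_1(X_i).
\]
Now $x(r_1(x)-1)\ge c|x|-C$, and the posteriors at two points within distance
$1$ have a bounded density ratio. So, with $C$ independent of the prior,
\begin{equation}\label{firstmoment}
E_y|X|\le C\Big(1+|b(y')|+\sum_i|b(y'-e_i)|\Big),\qquad|y'-y|\le1 .
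\end{equation}

Let $\delta$ have bounded risk and be the a.e. limit of estimators
$\delta_{\Pi_n}$. This covers a generalized Bayes $\delta$, with a constant
sequence. It also covers an admissible $\delta$: for positive densities and
quadratic loss, every admissible estimator is an a.e. limit of Bayes estimators
for finitely supported priors (\cite[Theorem~4A.12]{B3}). Since the risk is
bounded, so are the integrals of $|\delta(z)-z|^2$ over the balls of radius
$2$. A suitable choice of $y'$ in (\ref{firstmoment}) therefore gives
$\limsup_nE^n_y|X|\le C_0$ for all $y$, where $E_y^n$ refers to $\Pi_n$.

Normalize the marginals by $m_n(0)=1$. Along a subsequence, the posteriors at
$0$ converge weakly to a probability measure, which we write as
$f(-\theta)\Pi(d\theta)$. As $f(y-\theta)/f(-\theta)$ is bounded and continuous
in $\theta$, we have $m_n\to m$, all the posteriors converge weakly, and
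$E_y|X|\le C_0$. By Markov's inequality,
\[
\frac{m(y-te_i)}{m(y)}\le\frac12\,r_t(2C_0)+\frac12\,e^{a_+t},
\]
which is at most $\frac34e^{a_+t}$ for a fixed large $t$. By iteration,
$m(y-te_i)\le Ce^{(a_+-\epsilon)t}m(y)$ for all $t\ge0$ and some small
$\epsilon>0$. The same holds in the opposite direction, with $a_-$. Thus $\Pi$
is moderate, with
$w(x)=C\prod_i\exp\big((a_+-\epsilon)x_i^++(a_--\epsilon)x_i^-\big)$.

Finally, given $t>0$, there is $A>0$ such that $x\le4e^{-a_+t}(x-t)r_t(x)$ for
$x\ge A$. Hence
\[
\limsup_nE^n_y\big[X_i\Il_{\{X_i\ge A\}}\big]
\le4C_0\,e^{-a_+t}\,\frac{m(y-te_i)}{m(y)}\le Ce^{-\epsilon t},
\]
and likewise for the lower tail. So the posterior means converge, and
$\delta=\delta_\Pi$ a.e.
\end{proof}

\noindent{\it Examples.}
1. The Laplace density $e^{-|x|}/2$ has $k(x)=e^{-|x|}$ and $N=2$. By
Theorem~\ref{main}(ii), Brown's criterion fails for it in every dimension. It
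also fails for any finite weighted sum of independent Laplace variables,
however close to normal that sum may be. Adding an independent normal variable,
of arbitrarily small variance, restores the criterion for moderate priors.

\medskip\noindent
2. The logistic density and the hyperbolic secant density
$1/(2\cosh(\pi x/2))$ have, respectively,
\[
k(x)=\frac1{e^{|x|}-1},\qquad k(x)=\frac1{2\sinh(\pi|x|/2)} .
\]
These laws are infinite weighted sums of Laplace variables, and $N=\infty$.
Theorem~\ref{complete} applies. So for estimators with bounded risk, Brown's
theorem holds exactly as in the normal case.

\medskip\noindent
3. Symmetry is not needed. The centered Gumbel and inverse Gaussian laws have
$k(x)=(e^x-1)^{-1}\Il_{\{x>0\}}$ and $k(x)=Cx^{-1/2}e^{-cx}\Il_{\{x>0\}}$, and
Theorem~\ref{main}(i) applies to both. For instance, the prior density
$(1+|\theta|^2)^{-r/2}$ gives an admissible estimator if and only if
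$r\ge d-2$. The Gamma laws have $N<\infty$ and jumps of one sign, and
Theorem~\ref{main} does not decide their case.

\medskip
All these laws are self-decomposable. Outside that class, a rare contamination
of a normal error is enough to break Brown's criterion.

\begin{theorem}\label{periodic}
Let $F_0$ be a symmetric infinitely divisible law with a density and finite
moments of all orders, e.g., $N(0,1)$, and let $\epsilon>0$. There are
$\omega>0$ and a symmetric compound Poisson law $G$, with all moments and with
$G(\{0\})>1-\epsilon$, such that the following holds for errors with law
$F_0*G$. In every dimension $d$, the estimator
\[
\delta_i(y)=y_i-\frac{7\omega\sin\omega y_i}{2+\cos\omega y_i},
\qquad i=1,\ldots,d,
\]
is the Bayes estimator for a probability density, and is admissible. Moreover,
for every $s>0$ satisfying (\ref{poly}), it is the generalized Bayes estimator
for some prior density comparable to $s$.
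\end{theorem}

\begin{proof}
Multiply $Y$ and $\theta$ by $\omega$. The estimator then becomes $y+b(y)$ in
each coordinate, with
\[
b(y)=-\frac{7\omega^2\sin y}{2+\cos y}.
\]

\noindent
1. {\it The law.} Write $\hat F_0=e^{-\psi_0}$ and
$\psi_\omega(t)=\omega^{-2}\psi_0(\omega t)$. On compact sets, $\psi_\omega$
and each of its derivatives are bounded uniformly in $0<\omega\le1$. Let
$I_n=[n-\frac14,n+\frac14]$. Fix a smooth even function $\varphi$ whose
derivative equals $7$, $-1$ and $7$ on $I_1$, $I_2$ and $I_3$ respectively. Fix
an even $\chi\in C_c^\infty$ equal to $1$ on $[-4,4]$. Let $h$ be the real even
Schwartz function with $\hat h=\chi\,(\psi_\omega-\varphi)$.

Take an even Schwartz function $u\ge0$, with $u\ge1$ on $[-1,1]$ and $\hat u$
supported in $I_0$, and put
\[
g(x)=\sum_{j\in\mathbb Z}u(x-j)\sup_{|z-j|\le1}|h(z)| .
\]
Then $g$ is even and rapidly decreasing, $g\ge|h|$, $\hat g$ is supported in
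$I_0$, and $\int g$ is bounded uniformly in $\omega$. In the new units, let $G$
be compound Poisson with L\'evy density $\omega^2(g+h)$. The error has the
characteristic function $e^{-\psi}$, where
\[
\psi=\omega^2\Big(\psi_\omega-\hat h-\hat g+\int(g+h)\Big).
\]
Consequently
\begin{equation}\label{flat}
\psi'=7\omega^2\ \text{ on }I_1\cup I_3,\qquad
\psi'=-\omega^2\ \text{ on }I_2 .
\end{equation}
Fix $\omega$ so small that $G(\{0\})>1-\epsilon$ and $e^{\psi(1)}<2$.

\medskip\noindent
2. {\it The marginal.} Let $d=1$. For a smooth function $A$, let $\Op(A)$ be
the Fourier multiplier which sends $e^{ity}$ to $A(t)e^{ity}$. It preserves the
integrable functions with compactly supported Fourier transform. On these,
$K=\Op(i\psi')$, and convolution with $f$ is $\Op(e^{-\psi})$. If the prior
density $\varrho$ is such a function, then $-(xf)*\varrho=Km$, so the Bayes
estimator is
\begin{equation}\label{tweedie}
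y+Km(y)/m(y).
\end{equation}
We thus have to solve $Km=bm$.

If $W$ is integrable and $\hat W$ is supported in $I_0$, then (\ref{flat})
gives, for $n=1,2,3$,
\[
K(W\cos ny)=-\psi'(n)\,W\sin ny,\qquad K(W\sin ny)=\psi'(n)\,W\cos ny .
\]
Let $P(y)=2+\cos y$ and
\[
T(y)=P(y)(2\sin2y-\sin y)=-\sin y+\tfrac72\sin2y+\sin3y .
\]
A direct computation shows that
\[
bT=\omega^2\big(\tfrac72-7\cos y-\tfrac72\cos2y+7\cos3y\big).
\]
Therefore
\[
K(PW)=bPW+2KW,\qquad K(TW)=bTW-\tfrac72\,\omega^2W .
\]
So for every integrable $U$ with $\hat U$ supported in $I_0$, the function
\begin{equation}\label{m}
m=PU+\frac4{7\omega^2}\,T\cdot KU
\end{equation}
satisfies $Km=bm$.

\medskip\noindent
3. {\it The prior.} Let $q>1$ and $U_0=u*(1+|\cdot|)^{-q}$, so that
$U_0(y)\asymp(1+|y|)^{-q}$. Take $U(y)=U_0(\tau y)$ with $0<\tau\le1$. For
every smooth $A$,
\begin{equation}\label{op}
\Op(A)U=(A(0)+O(\tau))\,U,\quad\text{uniformly on }\IR .
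\end{equation}
Indeed, $\Op(A)U-A(0)U=\tau\,(\beta_\tau*U_0)(\tau\,\cdot)$, where $\beta_\tau$
is the kernel of the multiplier $\chi(t)(A(\tau t)-A(0))/\tau$. These kernels
are bounded in the Schwartz space, so $|\beta_\tau*U_0|\le CU_0$.

With $m$ as in (\ref{m}), let $\varrho=\Op(e^\psi)m$. This function is real,
and $f*\varrho=m$. Expand $P$ and $T$ in exponentials $e^{iny}$, and apply
(\ref{op}) with $A(t)=e^{\psi(n+t)}$ and with $A(t)=i\psi'(t)e^{\psi(n+t)}$.
Since $\psi(0)=\psi'(0)=0$, we find
\[
\varrho(\theta)=\big(2+e^{\psi(1)}\cos\theta+O(\tau)\big)\,U(\theta).
\]
Fix $\tau$ small. Then $\varrho(\theta)\asymp(1+|\theta|)^{-q}$. After
normalization, $\varrho$ is a probability density with Bayes estimator
$y+b(y)$.

In dimension $d$, take $\varrho_d(\theta)=\prod_i\varrho(\theta_i)$. Its Bayes
estimator is $\delta$, which has bounded risk and is admissible by
(\ref{blyth}), with a constant sequence. Since $b$ is periodic, all the
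translates of $\varrho_d$ by $2\pi\mathbb Z^d$ have the same Bayes estimator.
If $s$ satisfies (\ref{poly}), choose $q>r+1$. Then
\[
\sum_{j\in\mathbb Z^d}s(2\pi j)\,\varrho_d(\theta-2\pi j)\asymp s(\theta),
\]
and this prior density again gives $\delta$.
\end{proof}

\begin{remark}
Take $F_0=N(0,1)$. The error density is then smooth and positive, and its law
is within $\epsilon$ of $N(0,1)$ in total variation. We do not claim that the
variances are close. With $s=1$ and $d\ge3$, a prior comparable to Lebesgue
measure gives an admissible estimator. This is impossible for normal errors. In
fact, for normal errors and $d\ge3$, no admissible estimator commutes with a
lattice of translations of full rank. By \cite{B1}, such an estimator would be
$y+\nabla\log m$ with $\nabla\log m$ periodic. Then $m(y)\asymp e^{a\cdot y}$
for some $a\in\IR^d$, and the prior would be transient. For the Stein effect in
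products of independent problems, see \cite{JL}.
\end{remark}

\begin{remark}\label{history}
Several earlier results bear on ours. Johnstone (\cite{J}) obtained an analogue
of Brown's theorem for a Poisson mean. Eaton (\cite{E1}, \cite{E2}) proved, for
general models, that the recurrence of a Markov chain is sufficient for
admissibility, and Step 1 of the proof of Theorem~\ref{main} follows his
argument and that of \cite{BH}. For non-normal location families and regular
priors, sufficient conditions are in \cite{Be} and \cite{MT}, and a general
heuristic is in \cite{B2}. The priors in our counterexamples oscillate, so they
do not conflict with that heuristic. Whether the equivalence of admissibility
and recurrence holds for general laws is recorded as an open question in
\cite{TM1}. Infinitely divisible location models are considered in \cite{TM2},
for predictive densities under Kullback--Leibler loss.

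As for the tools, $B$ is the background driving L\'evy process of $f$
(\cite{JV}). The associated Ornstein--Uhlenbeck generator underlies Stein's
method for self-decomposable laws in \cite{ArH}. Drifts which make a given
density invariant for an equation such as (\ref{Z}) are studied in \cite{O}.
Step 2 of the proof of Theorem~\ref{main} is Bernstein's technique, for whose
nonlocal versions see \cite{CDV}, and the passage to $|\gamma|$ in Step 6 is a
form of Kato's inequality. Formula (\ref{tweedie}) is a case of the formula for
additive noise in \cite{RS}.
\end{remark}

\end{document}
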